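# The Logarithmic Price of Arbitrary Contractive Masks in Resource-Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how far the guarantees of resource-adaptive federated learning can be improved. Each of $N$ clients trains a submodel of a model with $K$ neuron regions, using $T$ stochastic gradients in each of $Q$ rounds. The masks come from an arbitrary *contractive* policy, which removes at most a fraction $w^2\le 1/36$ of the squared norm of any model it is given. The losses are $L$-smooth, and the initial level set lies in a ball of radius $B$.

We first design *Steer-Fed*, which steers the policy by rescaling regions. It converges at rate $O(1/\sqrt{NTQ})$ to a squared gradient norm of $O(w^2L^2B^2)$, with no assumption on coverage or data heterogeneity. Its only overhead is a factor $1+\log K/\log(1/w)$ in the $1/Q$ term.

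We then prove matching lower bounds for all randomized algorithms. Suppose that the guaranteed coverage is $\Gamma\le N/2$, that $K\ge N^3w^{-30}$, and that region dimensions are unrestricted. We determine the minimax number of rounds up to universal constants, outside two constant-factor windows of accuracy. The logarithmic overhead becomes unavoidable, even with exact gradients, at the order of the error floor in the known bound for *RA-Fed*.

## KEYWORDS

Federated learning, Submodel training, Lower bounds, Minimax complexity

## 1 INTRODUCTION

Devices that cannot afford a full model can still join federated training by working on a masked copy of it. Wang et al. [1] analyze this paradigm with arbitrarily assigned neuron regions. They report the rate $O(1/\sqrt{\Gamma^*TQ})$ for their algorithms *RA-Fed* and *RAM-Fed*, and describe it as asymptotically optimal. Here $\Gamma^*$ is the least number of clients that share a trained region. Their bound for *RA-Fed* also has a term that does not decay with $Q$. For iterates of norm at most $B$ and data heterogeneity $\delta$, its order is

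$$\frac{N}{\Gamma^*}\left(\delta^2+w^2L^2B^2\right).\tag{1}$$

In this work, we ask whether this rate and this floor belong to the problem or only to the algorithms. Three difficulties arise. (1) **The server influences the masks.** A policy with bounded mask noise must react to the model it receives, so a lower bound cannot fix the masks in advance. (2) **Masks leak information.** A policy that hides an important region by dropping it also reveals where to look. (3) **Coverage forbids complete hiding.** If every region must be trained, some clients hold the important one, and they must be kept uninformed by other means.

We turn the first difficulty into an algorithm and overcome all three in one family of hard instances. Write $H=1+\log K/\log(1/w)$. Our contributions, all for contractive policies with $w\le1/6$, are as follows:

- We design *Steer-Fed*. For smooth losses with bounded gradient variance and a bounded level set, it replaces $\Gamma^*$ by $N$ in the rate and lowers the floor (1) to $O(w^2L^2B^2)$.
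- For $\Gamma\le N/2$ and $K\ge N^3w^{-30}$, we prove that going a constant factor below (1) multiplies the number of rounds of gradient descent by $\Omega(H)$. This holds even with identical clients, exact gradients and any number of local steps.
- Under the same conditions, we obtain matching upper and lower bounds in all parameters jointly. The floor $w^2L^2B^2$ is optimal, and (1) is the optimal floor among guarantees that are independent of $K$.

In summary, a coverage guarantee saves at most a logarithmic factor under contractive masks, and in the stated range it saves nothing below the floor (1).

## 2 RELATED WORK

The closest results are those of Wang et al. [1] and Zhou et al. [2]. Both give upper bounds with the mask term of (1), and [2] has a variance term proportional to $N/(\Gamma^*)^2$. *RAM-Fed* stores past updates to counter heterogeneity, and its analysis depends on a gradient bound and on staleness. Recent analyses also retain coverage or mask-noise penalties [3, 4]. Shulgin and Richtárik [5] characterize the bias of independent subnetwork training on quadratics, which is a result about one method. Other work obtains coverage by choosing the masks directly [6, 7], which our server cannot do.

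Huang et al. [8] give nearly tight, dimension-free bounds for contractive compression of messages, and Tyurin [9] proves lower bounds using random sparsifiers. Our setting differs because a mask is contractive on the model and may erase the entire gradient. To our knowledge, neither the removal of the coverage assumption nor the logarithmic lower bound was known.

We borrow several techniques. The steering rule uses multiplicative weights as in boosting [10], and spending several rounds on one step appears in [8]. Chains of hidden random directions with a soft normalization come from Carmon et al. [11]. Hiding the next link behind a rare sample, through a smoothed progress indicator, comes from Arjevani et al. [12]. Giving consecutive links to different machines goes back to Arjevani and Shamir [13].

## 3 PRELIMINARIES

The clients seek an approximate stationary point of $F=\frac1N\sum_{n=1}^NF_n$, starting from a given $\theta_1$. The model $\theta=(\theta^1,\dots,\theta^K)$ consists of $K\ge2$ neuron regions of arbitrary finite dimensions. For a mask $m\in\{0,1\}^K$, the submodel $\theta\odot m$ *holds* the regions with $m^i=1$ and sets the *dropped* regions to zero.

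**Definition 1.** *Training protocol.* Round $q$ has three steps.

1. The algorithm dispatches a model $z_{q,n}$ for each client $n$.
2. The mask policy chooses masks $m_{q,n}$. It may use the losses, the dispatched models and the whole past, but not future samples.
3. Client $n$ adaptively queries $T$ points $x$ with $x=x\odot m_{q,n}$. Each query returns $\nabla F_n(x,\xi)\odot m_{q,n}$ for a fresh sample $\xi$.

Clients do not communicate within a round, and all masks and replies are shared after it. After $Q$ rounds the algorithm outputs a point $\hat\theta$. It may be randomized and may use unlimited memory and computation.

**Assumption 1.** *Contractive masks:* For a known $w\in(0,1/6]$ and every dispatched model,
$$\|z_{q,n}-z_{q,n}\odot m_{q,n}\|^2\le w^2\|z_{q,n}\|^2 .$$

This is the mask-noise assumption of [1, 2], read as a property of the policy. The reading is natural for [1], where the policy receives a compressed model and the mask error is measured on that model. It is also essential to our upper bounds. Dropping the $\lfloor w^2K\rfloor$ regions of smallest norm satisfies it, whereas a nontrivial mask fixed in advance does not.

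**Assumption 2.** *Coverage:* In every round, each region is held by at least $\Gamma$ clients. The integer $\Gamma$ may be $0$, in which case nothing is assumed.

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 4 ALGORITHM DESIGN

A contractive policy cannot drop a set of regions that carries much of the norm. *Steer-Fed* therefore enlarges, for each client, the regions that this client has often missed. It runs $S$ stages of $R$ rounds, with $R$ even, and takes one gradient step per stage.

Stage $s$ uses any positive number $r_s\ge\|\theta_s\|$, fixed at its start. There are two versions.

| Version | Perturbation size $\rho$ | Parameter $\eta$ | Query point |
|---|---|---|---|
| Plain | $6wr_s$ | $1/18$ | $z_n\odot m_n$ |
| Decoupled | $r_s$ | $2w^2$ | $\theta_s\odot m_n$ |

In the plain version, a client computes gradients at the submodel it receives. With $r_s=\|\theta_s\|$, the perturbation has relative size at most $6w$, which is within the range that [1] allows for its compressor. The decoupled version saves a further factor of order $\log(1/w)$.

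**Algorithm 1: Steer-Fed**

For $s=1,\dots,S$:

1. Set the miss counters $\mu_n^i=0$ for all clients $n$ and regions $i$.
2. In each of $R$ rounds, for all $n$ in parallel:
   - Set $\pi_n^i=\eta^{-\mu_n^i}/\sum_{i'}\eta^{-\mu_n^{i'}}$.
   - Form $z_n$ by lengthening each $\theta_s^i$ until $\|z_n^i\|^2=\|\theta_s^i\|^2+\rho^2\pi_n^i$. Use any direction if $\theta_s^i=0$.
   - Dispatch $z_n$, obtain $m_n$, and average $T$ replies at the query point.
   - Increase $\mu_n^i$ by one for each dropped region $i$.
3. Let $g_n^i$ be the mean of client $n$'s averages for region $i$ over the first $R/2$ rounds of the stage in which it held $i$.
4. Set $\theta_{s+1}=\theta_s-\frac1{LN}\sum_ng_n$.

Output a uniformly random element of $\theta_1,\dots,\theta_S$.

Step 3 uses exactly $R/2$ observations so that each weight is fixed before its sample is drawn. This matters because the policy may react to earlier samples.

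## 5 CONVERGENCE ANALYSIS

We use the following assumptions on the losses. All proofs are in the Supplement.

**Assumption 3.** *Smoothness:* Each $\nabla F_n$ is $L$-Lipschitz, and $F(\theta_1)-\inf F\le\Delta$.

**Assumption 4.** *Bounded variance:* $\nabla F_n(\theta,\xi)$ has mean $\nabla F_n(\theta)$, and $\mathbb E\|\nabla F_n(\theta,\xi)-\nabla F_n(\theta)\|^2\le\sigma^2$.

**Assumption 5.** *Bounded heterogeneity:* $\|\nabla F_n(\theta)-\nabla F(\theta)\|\le\delta$ for all $n$ and $\theta$.

**Assumption 6.** *Bounded level set:* $F(\theta)\le F(\theta_1)$ implies $\|\theta\|\le B$.

Assumption 6 replaces the iterate norms in the bounds of [1, 2] by a parameter of the instance. With smoothness it gives $\|\nabla F(\theta_1)\|\le2LB$. For $w>1/6$, the starting point therefore already attains error $O(w^2L^2B^2)$, which is why we exclude that range.

### 5.1 Convergence analysis of Steer-Fed

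**Lemma 1.** *Forced coverage: Let Assumption 1 hold and $R\ge4\log K/\log(1/\eta)$. In stage $s$, every client holds every region in at least $R/2$ rounds. Every query point $x$ of the stage satisfies $\|x-\theta_s\|^2\le38w^2r_s^2$.*

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, with $R$ as in Lemma 1. Both versions satisfy*
$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla F(\theta_s)\|^2\le\frac{2L\Delta}{S}+\frac{8\sigma^2}{NTR}+\frac{152\,w^2L^2}{S}\sum_{s=1}^S\mathbb E\,r_s^2 .$$

**Corollary 1.** *Let Assumption 6 hold as well. Take $r_s=B$, and reset any iterate of norm greater than $B$ to $\theta_1$. For suitable $R$ and $S$, the decoupled version achieves, within $Q$ rounds,*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\left(\sqrt{\frac{L\Delta\sigma^2}{NTQ}}+\frac{L\Delta H}{Q}+w^2L^2B^2\right).\tag{2}$$
*The plain version achieves the same bound with $1+\log K$ in place of $H$.*

**Remark 1.** Impact of coverage and data heterogeneity. Neither $\Gamma$ nor $\delta$ appears in (2). The speedup is linear in $N$ even if, in every round, some region has a single holder or none.

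### 5.2 Minimax round complexity

Let $Q^*(\epsilon)$ be the least $Q$ for which some algorithm guarantees $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ for all losses and policies satisfying Assumptions 1–6. The guarantee must hold for all region dimensions and starting points, which the algorithm knows. Define

$$\epsilon_0=wLB,\qquad \epsilon_1^2=\frac N\Gamma(\delta^2+\epsilon_0^2),\qquad U=\frac{\sigma^2}{NT\epsilon^2},$$

with $\epsilon_1=\infty$ if $\Gamma=0$. Thus $\epsilon_1^2$ is the floor (1).

**Theorem 2.** *There are universal constants $0<c<1<C$ with the following property. Suppose that*
$$0\le\Gamma\le N/2,\qquad K\ge N^3w^{-30},\qquad \Delta\le LB^2,\qquad 0<\epsilon^2\le cL\Delta .$$

*(i) If $\epsilon\le c\epsilon_0$, then $Q^*(\epsilon)=\infty$.*

*(ii) If $C\epsilon_0\le\epsilon\le c\epsilon_1$, then*
$$Q^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\,(H+U).$$

*(iii) If $\epsilon\ge C\epsilon_1$, then*
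$$Q^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\,\min\left\{H+U,\ 1+\frac{N^2}{\Gamma^2}U\right\}.$$

**Remark 2.** Impact of the number of regions $K$. In (ii), the logarithm multiplies the number $L\Delta/\epsilon^2$ of descent steps, so it cannot be paid once in a warm-up phase. Local steps do not reduce it. When $N/\Gamma$ exceeds a constant, this regime exists even for $\sigma=\delta=0$.

**Corollary 2.** *Let $1\le\Gamma\le N/2$, $\Delta\le LB^2$ and $\epsilon^2\le cL\Delta$, for a smaller universal $c$. Then $\sup_KQ^*(\epsilon)=\infty$ if $\epsilon\le c\epsilon_1$, and*
$$\sup_KQ^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}+\frac{L\Delta N\sigma^2}{\Gamma^2T\epsilon^4}\qquad\text{if }\epsilon\ge C\epsilon_1 .$$

**Remark 3.** Impact on the known guarantees. Among bounds that are independent of $K$, the floor (1) is optimal, including the factor $N/\Gamma$ on both terms. The best stochastic rate for such bounds is $\sqrt{N/(\Gamma^2TQ)}$. Allowing $\log K$ in the $1/Q$ term improves it to $1/\sqrt{NTQ}$. For $\Gamma\ll N$, the rate $1/\sqrt{\Gamma TQ}$ is thus unattainable in the first sense and suboptimal in the second.

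## 6 HARD INSTANCES

The loss consists of $G$ chains with $M$ links each. The links of a chain must be found in order, and each lies in an unknown region. The policy will delay each discovery for $h\asymp H$ rounds.

Choose a prime $b\in[3/w^2,6/w^2]$, so that $108\le b\le w^{-3}$. Let $1\le G,M\le b$ and $G\Gamma\le N/2$. Put
$$h=\left\lfloor\frac{\log(K/N^2)}{30\log(1/w)}\right\rfloor,\qquad P=N^2b^5h^2,\qquad\kappa=\frac1{Nb^3h}.$$
The hypothesis on $K$ gives $h\ge1$. It also gives $K/N^2\ge K^{1/3}$, and hence $H\le181h$.

Each link $(k,j)\in[G]\times[M]$ has its own *pool* of $Pb^{2h}$ regions, each of a large dimension $d_0$. A further $b^2$ scalar regions are called *keys*. This uses at most $2N^2h^2b^{2h+7}\le N^2b^{10h}\le K$ regions. The remaining regions are scalar.

The following data are drawn independently for each link, and together form the *seed*:

- Nested sets $\mathcal U_{kj}(0)\supset\dots\supset\mathcal U_{kj}(2h)$. The first is the pool, and each later set is a uniformly random subset of its predecessor of relative size $1/b$.
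- A *hidden region* $i_{kj}$, uniform in $\mathcal U_{kj}(2h)$.
- An independent uniform unit vector $u_{kj}\in\mathbb R^{d_0}$.

### 6.1 Chains

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Consider one chain and omit its index $k$. With $x_j=\theta^{i_j}$, define
$$\alpha_0=1,\qquad\alpha_j=\frac{\langle u_j,x_j\rangle}{\sqrt{1+\|x_j\|^2}},\qquad a_j=\psi(\alpha_{j-1})(1+\alpha_j),\qquad Z_j=\sum_{l=j}^M\psi(\alpha_l),$$
$$f=-\sum_{j=1}^Ma_j,\qquad e=\sum_{j=1}^Ma_j\,\bigl(1-\psi(Z_j)\bigr).$$
Adding $e$ to the chain $f$ erases the information about the next link. *Truncation at $j$* means replacing $\alpha_l$ by $0$ for all $l\ge j$. It has no effect if $j>M$.

**Lemma 2.** *Properties of a chain: Write $x=(x_1,\dots,x_M)$.*

*(a) We have $-2M\le f\le0$ and $0\le e\le3$. The norm $\|\nabla e\|$ and the operator norms of $\nabla^2f$ and $\nabla^2e$ are at most $C$.*

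*(b) If $\alpha_M<1/4$, then $\|x+\nabla f(x)\|\ge1/4$.*

*(c) On the open set where $\alpha_l<1/8$ for all $l\ge j$, truncation at $j+1$ changes neither $f$ nor $e$, and truncation at $j$ does not change $f+e$.*

### 6.2 Local losses

Assign to each chain $k$ a group of $\Gamma$ clients, its *keepers*, with the groups disjoint. The sample losses are
$$\Phi_n(\theta,\xi)=\tfrac12\|\theta-\theta_1\|^2+\sum_{k=1}^G\bigl(f_k+\beta_{nk}e_k\bigr).\tag{3}$$
Keepers will hold the next hidden region to satisfy coverage. We keep them uninformed by arranging $\beta_{nk}=1$ through their data, their samples or their masks.

| Variant | $\beta_{nk}$ for a keeper of $k$ | $\beta_{nk}$ otherwise |
|---|---|---|
| Data | $1$ | $-\Gamma/(N-\Gamma)$ |
| Noise | $1-\xi/p$ | $0$ |
| Mask | $1-A_k(y)$ | $1-A_k(y)$ |
| Dense ($G=1$) | $1-\xi/p$ | $1-\xi/p$ |

Here $\xi\sim\mathrm{Bernoulli}(p)$, and $\xi=1$ is called a *success*. In the data and mask variants we set $p=0$. The starting point is $\theta_1=0$, except that in the mask variant every key starts at $b^{-1/2}$.

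To define $A_k$, index the vector $y$ of keys by the affine plane $\mathbb F_b^2$. Let $\Pi_k$ be the orthogonal projection onto the vectors that have sum zero and are constant on each line of slope $k$. Lines of different slopes meet exactly once, so $\Pi_1,\dots,\Pi_G$ have mutually orthogonal ranges. Put
$$v=b^{-3/2}\langle\mathbf 1,y\rangle,\qquad A_k(y)=\psi(v)\bigl(1-\psi(16\|\Pi_ky\|^2)\bigr).$$
Summing over the lines $\Lambda$ of slope $k$, we have $\|\Pi_ky\|^2=\sum_\Lambda(b^{-1/2}\langle\mathbf 1_\Lambda,y\rangle-v)^2$. If $y$ vanishes on one such line, then $\|\Pi_ky\|\ge|v|$, so one of the two factors of $A_k$ is zero. Therefore
$$A_k(y)=0\quad\text{whenever }y\text{ vanishes on a line of slope }k.\tag{4}$$

Write $\Phi_n(\theta)=\mathbb E_\xi\Phi_n(\theta,\xi)$ and $\Phi=\frac1N\sum_n\Phi_n$.

**Lemma 3.** *Properties of the losses: There is a universal $\ell\ge1$ such that the following hold for every seed.*

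*(a) Each $\Phi_n$ is $\ell$-smooth. The heterogeneity is at most $\ell$ in the data variant and zero otherwise. The gradient variance is at most $\ell^2(1-p)/p$ in the noise and dense variants and zero otherwise.*

*(b) $\Phi(\theta_1)\le0$ and $\Phi(\theta)\ge\frac12\|\theta-\theta_1\|^2-2GM$.*

*(c) $\|\nabla\Phi(\theta)\|^2\ge\frac1{128}\,\#\{k:\alpha_{kM}(\theta)<1/4\}$.*

### 6.3 Mask policy

The dense variant uses full masks. In the other variants, chain $k$ has a pointer $j_k(q)$ that starts at $1$. The pointer advances by one after round $q$ if it has had its current value for $h$ rounds, or if a keeper of $k$ had a success in round $q$.

Links $j_k(q)$ and $j_k(q)+1$ are *active* in round $q$, when they exist. A link is active for at most $2h$ rounds. In its $t$-th active round, its *candidate set* is $\mathcal U_{kj}(t)$.

For client $n$, region $i$ has *weight* $\|z_{q,n}^i\|^2/\|z_{q,n}\|^2$, taken to be zero if $z_{q,n}=0$. A region is *light* if its weight is at most $\kappa$. The policy acts as follows.

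1. In chain $k$, keepers of $k$ *target* link $j_k(q)+1$, and all other clients target link $j_k(q)$. Links beyond $M$ are ignored.
2. Each client drops all light regions in the candidate sets of its targets, provided their total weight is at most $2/b$. Otherwise it drops none of them.
3. In the mask variant, each keeper of $k$ also drops its lightest line of slope $k$, with ties broken by a fixed rule.

The dropped weight is at most $3/b\le w^2$, so Assumption 1 always holds. Assumption 2 also always holds. The pool of link $j_k(q)$ is held by the $\Gamma$ keepers of $k$, and the other pools of that chain are held by the other $N-\Gamma$ clients. The keys are held by the at least $N/2$ clients that keep no chain.

**Lemma 4.** *Slow discovery: Suppose that one of the following holds.*

- *The variant is data, noise or mask, and either $Q\le M/2$ or $Q(1/h+\Gamma Tp)\le M/2$.*
- *The variant is dense, and $QNTp\le M/2$.*

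*If $d_0\ge64b(QNT+1)GM$, then every $Q$-round algorithm has $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge G/512$ for some seed.*

## 7 CONCLUSION

Under contractive masks, a server can create coverage by rescaling the models it dispatches. This gives a speedup linear in $N$ and removes coverage and data heterogeneity from the error floor. For $\Gamma\le N/2$ and $K\ge N^3w^{-30}$, we showed that both the resulting floor and the logarithmic overhead are optimal. We did not optimize the exponent $30$. The complexity for smaller $K$, for $\Gamma>N/2$, and for regions of bounded dimension remains open.

## A SUPPLEMENT

### A.1 Part One: Upper bounds

**Proof of Lemma 1.** In both versions, $\rho\le r_s$ and $\eta=2w^2r_s^2/\rho^2\le1/18$. Fix a client, and let $\mathcal D$ be the set it drops in some round. Assumption 1 gives
$$\sum_{i\in\mathcal D}\|\theta_s^i\|^2+\rho^2\pi(\mathcal D)\le w^2(\|\theta_s\|^2+\rho^2)\le2w^2r_s^2 .\tag{5}$$
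Hence $\pi(\mathcal D)\le\eta$. The potential $\sum_i\eta^{-\mu^i}$ starts at $K$, and each round multiplies it by $1+(\eta^{-1}-1)\pi(\mathcal D)\le2$. At the end of the stage, every region therefore satisfies
$$\mu^i\le\frac{\log K+R\log2}{\log(1/\eta)}\le\frac R4+\frac R4 .$$

In the decoupled version, (5) gives $\|x-\theta_s\|^2\le2w^2r_s^2$. In the plain version, each held region adds $\|z^i-\theta_s^i\|^2\le\rho^2\pi^i$ to this bound. The total addition is at most $36w^2r_s^2$. ∎

**Proof of Theorem 1.** For any vector $g$, smoothness gives
$$F(\theta-g/L)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2}{2L}+\frac{\|g-\nabla F(\theta)\|^2}{2L}.\tag{6}$$
Fix a stage and take $g=\frac1N\sum_ng_n$. Split $g-\nabla F(\theta_s)$ into a displacement error and a sampling error.

Let $x_{q,n}$ be the query point, and put $d_{q,n}=\nabla F_n(x_{q,n})-\nabla F_n(\theta_s)$. Let $I_n^i$ be the $R/2$ rounds selected in Step 3. By Jensen's inequality and Lemma 1, the squared displacement error is at most
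$$\frac1N\sum_n\sum_i\Bigl\|\frac2R\sum_{q\in I_n^i}d_{q,n}^i\Bigr\|^2\le\frac1N\sum_n\frac2R\sum_q\|d_{q,n}\|^2\le76w^2L^2r_s^2 .$$

The sampling error is a sum of $NTR$ terms. Each is $2/(NTR)$ times a centered stochastic gradient, restricted to regions selected before its sample was drawn. These terms are martingale differences, so their sum has second moment at most $4\sigma^2/(NTR)$. Thus
$$\mathbb E\|g-\nabla F(\theta_s)\|^2\le152w^2L^2\,\mathbb Er_s^2+\frac{8\sigma^2}{NTR}.$$
Summing (6) over the stages proves the theorem. ∎

**Proof of Corollary 1.** By Assumption 6, a reset decreases $F$, so the preceding proof still applies. Let $R$ be the least even integer that is at least
$$\max\{4H,\ \sigma\sqrt{Q/(NTL\Delta)}\},$$
and let $S=\lfloor Q/R\rfloor$. Lemma 1 applies because $\log(1/(2w^2))\ge\log(1/w)$.

If $S\ge1$, then $S\ge Q/(2R)$, and Theorem 1 gives (2). If $S=0$, output $\theta_1$, for which $\|\nabla F(\theta_1)\|^2\le2L\Delta\le2L\Delta R/Q$. For the plain version, replace $H$ by $1+\log K$. ∎

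**Upper bounds in Theorem 2.** For $\epsilon\ge C\epsilon_0$, Corollary 1 gives $Q^*\le C(L\Delta/\epsilon^2)(H+U)$.

The other bound in (iii) uses the region-wise averaging of [1, 2]. In each of the $R$ rounds of a stage, dispatch $\theta_s$ and make all queries at $\theta_s\odot m_{q,n}$. Average each region over its holders, and then over the rounds. Take the same step and apply the same reset as before.

Now put $d_{q,n}=\nabla F_n(\theta_s\odot m_{q,n})-\nabla F(\theta_s)$, so that $\|d_{q,n}\|\le\delta+\epsilon_0$. By Jensen's inequality, the squared displacement error is at most $\frac1{R\Gamma}\sum_{q,n}\|d_{q,n}\|^2\le2\epsilon_1^2$. Each reply has weight at most $1/(\Gamma TR)$ in each region, so the sampling error has second moment at most $N\sigma^2/(\Gamma^2TR)$. By (6),
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2L\Delta}S+4\epsilon_1^2+\frac{2N\sigma^2}{\Gamma^2TR}.$$
Take $S=\lceil6L\Delta/\epsilon^2\rceil$ and $R=1+\lceil6N^2U/\Gamma^2\rceil$. Neither upper bound uses the hypothesis on $K$. ∎

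### A.2 Part Two: Lower bounds

**Proof of Lemma 2.** *(a)* Since $0\le a_j\le2$, we have $-2M\le f\le0$ and $e\ge0$. We first bound derivatives with respect to $\alpha\in[-1,1]^M$. The partial derivatives of $f$ are bounded, and its Hessian is tridiagonal with bounded entries.

For $e$, we use $\psi'^2\le2\|\psi''\|_\infty\psi$, which holds because $\psi\ge0$ on $\mathbb R$. Put $\chi_j=1-\psi(Z_j)$ and $J=\{j:Z_j<1/4\}$. For $j\notin J$, the function $\chi_j$ and its derivatives vanish at the point considered.

The set $J$ is a final segment of $[M]$, so $\sum_{j\in J}\psi(\alpha_{j-1})\le5/4$. Hence $e\le\sum_{j\in J}a_j\le5/2$.

For $j\in J$, we have $\|\nabla Z_j\|^2\le CZ_j\le C$, and $\nabla^2Z_j$ is diagonal and bounded. Thus $\|\nabla\chi_j\|$ and $\|\nabla^2\chi_j\|$ are bounded. Also $\|\nabla a_j\|^2\le C\psi(\alpha_{j-1})$, and each coordinate occurs in at most two of the $a_j$. Consequently
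$$\Bigl\|\sum_{j\in J}t_j\nabla a_j\Bigr\|\le C\max_{j\in J}|t_j|\qquad\text{for all real }t_j.\tag{7}$$
These facts bound $\nabla e=\sum_{j\in J}(\chi_j\nabla a_j+a_j\nabla\chi_j)$. The Hessian is
$$\nabla^2e=\sum_{j\in J}\chi_j\nabla^2a_j+\sum_{j\in J}a_j\nabla^2\chi_j+W+W^\top,\qquad W=\sum_{j\in J}\nabla a_j\nabla\chi_j^\top .$$
The first sum is tridiagonal with bounded entries. The second is bounded because $\sum_Ja_j\le5/2$. To bound $W$, apply it to a unit vector and use (7).

Finally, each map $x_j\mapsto\alpha_j$ has gradient norm at most $1$ and Hessian norm at most $6$, and these maps use disjoint variables. The additional Hessian term from the chain rule is therefore block diagonal and bounded. This transfers the bounds to $x$.

*(b)* Let $j$ be the first index with $\alpha_j<1/4$, so that $\psi(\alpha_{j-1})=1$. Block $j$ of $x+\nabla f$ is
$$g=x_j-\zeta\nabla\alpha_j,\qquad\zeta=1+\psi'(\alpha_j)(1+\alpha_{j+1})\ge1,$$
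with $\zeta=1$ if $j=M$. Write $\alpha=\alpha_j$ and $t=\sqrt{1+\|x_j\|^2}$. Since $\nabla\alpha_j=u_j/t-\alpha x_j/t^2$,
$$\langle g,u_j\rangle=\alpha t-\frac{\zeta(1-\alpha^2)}t,\qquad\langle g,x_j\rangle=\|x_j\|^2-\frac{\zeta\alpha}{t^2}.$$

Suppose first that $\|x_j\|\le1$, so $t\le\sqrt2$ and $\alpha^2\le1/2$. If $\alpha\le0$, then $\langle g,u_j\rangle\le-1/(2\sqrt2)$. If $0<\alpha<1/4$, then $\langle g,u_j\rangle\le-7/(16\sqrt2)$. Both values are below $-1/4$.

Suppose now that $\|x_j\|>1$. If $\alpha\le0$, the second identity gives $\|g\|>1$. If $0<\alpha<1/4$ and $\|g\|<1/4$, the first identity gives $15\zeta/(16t)<t/4+1/4\le t/2$. Then $\zeta\alpha/t^2<2/15$, and the second identity gives $\|g\|>13/15$, a contradiction.

*(c)* On this set, $\psi(\alpha_l)=0$ for all $l\ge j$, both before and after either truncation. Hence no $Z_l$ changes, and $a_l=0$ for $l>j$. This proves the first claim. The second follows from $f+e=-\sum_la_l\psi(Z_l)$, because $Z_l=0$ for $l\ge j$. ∎

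**Proof of Lemma 3.** *(a)* Different chains use disjoint variables. In the noise and dense variants, $\mathbb E\beta_{nk}=0$. Each client has at most one random coefficient, of variance $(1-p)/p$.

In the data variant, $|\beta_{nk}|\le1$ and $\sum_n\beta_{nk}=0$. Moreover,
$$\sum_k\beta_{nk}^2\le1+G\Gamma^2/(N-\Gamma)^2\le2 .$$
Lemma 2(a) now gives the claims for these three variants.

In the mask variant,
$$\Phi=\tfrac12\|\theta-\theta_1\|^2+\sum_k(f_k+e_k)-\psi(v)E,\qquad E=\sum_k\bigl(1-\psi(16\|\Pi_ky\|^2)\bigr)e_k .$$
The summands of $E$ depend on mutually orthogonal subspaces, and each has bounded value, gradient and Hessian. Thus $|E|\le CG$, $\|\nabla E\|\le C\sqrt G$ and $\|\nabla^2E\|\le C$.

Since $\|\nabla v\|=b^{-1/2}$, the gradient and Hessian of $\psi(v)$ have norms at most $Cb^{-1/2}$ and $C/b$. The Hessian of $\psi(v)E$ therefore has norm at most $C(1+\sqrt{G/b}+G/b)$, which is bounded because $G\le b$.

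*(b)* In $\Phi$, the coefficient of $e_k$ is nonnegative everywhere and is zero at $\theta_1$. Apply Lemma 2(a).

*(c)* Outside the mask variant, that coefficient is identically zero, and Lemma 2(b) suffices. In the mask variant,
$$\nabla_y\Phi=y-b^{-1/2}\mathbf 1-\sum_ke_k\nabla A_k .$$
We have $e_k\ge0$ and $\langle\nabla A_k,\mathbf 1\rangle\ge0$. If $v<1/4$, the component along the unit vector $\mathbf 1/b$ is thus at most $\sqrt b\,(v-1)\le-\frac34\sqrt G$, and we are done.

Suppose that $v\ge1/4$. Then
$$\Pi_k\nabla_y\Phi=\bigl(1+32e_k\psi'(16\|\Pi_ky\|^2)\bigr)\Pi_ky .$$
Consider a chain with $\alpha_{kM}<1/4$. If $\|\Pi_ky\|^2>1/128$, this component contributes at least $1/128$ to $\|\nabla\Phi\|^2$. Otherwise $A_k=1$, and the hidden regions of the chain contribute at least $1/16$ by Lemma 2(b). All these components are orthogonal. ∎

**Proof of Lemma 4.** Condition on the algorithm's random bits and on all samples, drawn in advance with one for each query. These are independent of the seed, and they determine all pointers. We first treat the data, noise and mask variants, where the hypothesis implies $Q\le bh$.

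*Step 1: a virtual run.* A query in round $q$ has *cutoff* $j_k(q)$ for chain $k$, with one exception. If the client is a keeper of $k$ and has had a success in this round, at this query or earlier, the cutoff is $j_k(q)+1$. The output has cutoff $j_k(Q+1)$.

The virtual run uses the same algorithm and the same mask policy, but computes each reply with every chain truncated at its cutoff.

*Step 2: three unlikely events in the virtual run.*

Let $\mathcal E_1$ be the event that some query, or the output, has $\alpha_{kl}\ge1/8$ for a link $l$ at or beyond its cutoff for chain $k$. Every reply available when that point is chosen had a cutoff no larger. The point and $i_{kl}$ are therefore jointly independent of $u_{kl}$. This gives $\mathbb E\alpha_{kl}^2\le1/d_0$, so
$$\Pr(\mathcal E_1)\le64(QNT+1)GM/d_0\le1/b .$$

For the other two events, consider the start of round $q$. No earlier reply has used the hidden region of a link that is now active. If such a link is in its $t$-th active round, earlier masks have used only its sets $\mathcal U(0),\dots,\mathcal U(t-1)$.

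Condition on these sets and on all data of the links behind the pointers. The dispatched models are then fixed. The new candidate sets are independent uniform subsets of their predecessors. Each active hidden region is uniform in its set $\mathcal U(t-1)$, which has at least $P$ elements.

Let $\mathcal E_2$ be the event that, for some client and round, the light regions in the targeted candidate sets weigh more than $2/b$. Each region of a predecessor set is retained with probability $1/b$, and these indicators have nonpositive covariances. The weight in question thus has mean at most $1/b$ and variance at most $\kappa/b$. By Chebyshev's inequality,
$$\Pr(\mathcal E_2)\le NQ\kappa b\le1/b .$$

Let $\mathcal E_3$ be the event that, in some round, an active hidden region is not light for some client. A client has at most $1/\kappa$ regions that are not light. Each is an active hidden region with conditional probability at most $1/P$. Hence
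$$\Pr(\mathcal E_3)\le NQ/(\kappa P)\le1/b .$$

*Step 3: outside these events, the real and virtual runs agree.* We use induction over the queries. A reply is the gradient of the sample loss restricted to the client's subspace. It suffices to show that truncation does not change this restriction near the query. Fix a chain $k$ with cutoff $j\le M$. Since $\mathcal E_1$ fails, Lemma 2(c) applies, and there are two cases.

- The client is a keeper of $k$ with no success so far in this round, including at the current query. Then $\beta_{nk}=1$ on its whole subspace, by definition or by (4). The chain contributes $f_k+e_k$, which truncation at $j$ does not change.
- Otherwise, the client targets link $j$. Since $\mathcal E_2$ and $\mathcal E_3$ fail, it drops $i_{kj}$, so $\alpha_{kj}=0$ on its subspace. Truncations at $j$ and $j+1$ coincide there, and near the query the latter changes neither $f_k$ nor $e_k$.

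*Step 4: counting advances.* A pointer advances at most $Q$ times. Its number of advances is also at most $Q/h$ plus the number of successes of its keepers.

Now remove the conditioning. The expected number of advances is at most $\min\{Q,\ Q/h+Q\Gamma Tp\}\le M/2$. By Markov's inequality, $j_k(Q+1)\le M$ with probability at least $1/2$.

For each $k$, the real output therefore has $\alpha_{kM}<1/8$ with probability at least $1/2-3/b\ge1/4$. Lemma 3(c) gives $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge G/512$ on average over the seed, and hence for some seed.

*The dense variant.* Order all queries by round, then client, then local step, and place the output last. The cutoff $j$ of a point is one plus the number of earlier successes. Compute the virtual reply by truncating at $j+\xi$, where $\xi$ is the current sample.

As before, $\Pr(\mathcal E_1)\le1/b$. Outside $\mathcal E_1$, Lemma 2(c) shows that the real and virtual replies agree, both for $\xi=0$ and for $\xi=1$. The expected number of successes is $QNTp\le M/2$, and we conclude as in Step 4. ∎

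**Lower bounds in Theorem 2.** Put
$$M=\left\lfloor\frac{L\Delta}{2^{14}\ell^2\epsilon^2}\right\rfloor,\qquad\nu=\frac{32\epsilon}{\sqrt G},\qquad\lambda=\frac{\ell\nu}L,\qquad F_n(\theta,\xi)=\nu\lambda\,\Phi_n(\theta/\lambda,\xi),$$
and scale the starting point by $\lambda$. For small $c$, we have $M\ge1$ and $M\asymp L\Delta/\epsilon^2$. If $\epsilon\ge\epsilon_0$, then $\Delta\le LB^2$ gives $M\le w^{-2}\le b$.

The mask policy is invariant under scaling, and gradients are multiplied by $\nu$. The conclusion of Lemma 4 thus becomes $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\epsilon^2$.

By Lemma 3, each $F_n$ is $L$-smooth, and the initial gap is at most $2\nu\lambda GM\le\Delta$. The initial level set lies within distance $2\lambda\sqrt{GM}\le\frac12\sqrt{\Delta/L}\le B/2$ of the starting point. The remaining assumptions hold as follows.

- The data variant is admissible if $\ell\nu\le\delta$.
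- The mask variant is admissible if $\ell\nu\le\epsilon_0/5$, since its starting point then has norm $\lambda\sqrt b\le B/2$.
- The noise and dense variants are admissible with $p=\min\{1,\ell^2\nu^2/\sigma^2\}$, where $p=1$ if $\sigma=0$.

*The term $U$ in (ii) and (iii).* For $\sigma>0$, use the dense variant. Then $NTp\le2^{10}\ell^2/U$, so Lemma 4 gives $Q^*\ge cMU$.

For the remaining terms of (ii) and (iii), take $G=\min\{b,\lfloor N/(2\Gamma)\rfloor\}$, with $G=b$ if $\Gamma=0$.

*Part (ii).* If $G=b$, then $\epsilon^2\le cL^2B^2$ gives $\epsilon/\sqrt G\le\sqrt c\,\epsilon_0$. Otherwise $G\ge N/(4\Gamma)$, and $\epsilon\le c\epsilon_1$ gives $\epsilon/\sqrt G\le3c\max\{\delta,\epsilon_0\}$. For small $c$, both cases yield
$$\ell\nu\le\max\{\delta,\epsilon_0\}/5 .$$
Use the data variant if $\delta\ge\epsilon_0$, and the mask variant otherwise. Lemma 4 with $p=0$ gives $Q^*>Mh/2$. Together with $Q^*\ge cMU$ and $H\le181h$, this proves (ii).

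*Part (iii).* Here $N/\Gamma\le\epsilon^2/\epsilon_0^2\le w^{-2}\le b$, so $G\ge N/(4\Gamma)$. Use the noise variant and write $V=N^2U/\Gamma^2$. For $\sigma>0$, we have $\Gamma Tp\le2^{12}\ell^2/V$. The two alternatives in Lemma 4 give
$$Q^*\ge cM\max\{1,\min\{h,V\}\}.$$
For $\sigma=0$, the first alternative alone gives this bound. Combining it with $Q^*\ge cMU$, we obtain
$$Q^*\ge cM\bigl(\min\{H,1+V\}+U\bigr)\ge cM\min\{H+U,\ 1+V\}.$$

*Part (i).* Use the keys and one further scalar region $x$. For a uniformly random sign, give every client the exact loss
$$\Phi_\pm=\tfrac12\|\theta-\theta_1\|^2-A_1(y)(1\pm\sin x).$$
This is the mask variant of (3) with $G=M=1$, where the chain is replaced by $e=-f=1\pm\sin x$.

These functions satisfy Lemma 2(a). If $\pm x\le0$, then $|x+f'(x)|=|x\mp\cos x|\ge1$, which replaces Lemma 2(b). The proof of Lemma 3 therefore applies, with $\ell$ chosen to cover this instance too. It gives $\|\nabla\Phi_\pm\|^2\ge1/128$ whenever $\pm x\le0$. With the scaling above and $\nu=32\epsilon$, the losses are admissible for $\epsilon\le\epsilon_0/(160\ell)$.

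The policy processes the clients in turn. Each considers its two lightest lines of slope $1$ and drops the one dropped fewer times so far in this round, with ties broken by a fixed rule. That line has weight at most $1/(b-1)\le w^2$. No line is dropped more than $\lceil N/2\rceil$ times, so the coverage is at least $\lfloor N/2\rfloor\ge\Gamma$.

By (4), no reply depends on the sign. After any number of rounds, the output thus satisfies $\pm x\le0$ with probability at least $1/2$. For one of the two signs, $\mathbb E\|\nabla F(\hat\theta)\|^2\ge\nu^2/256=4\epsilon^2$. ∎

**Proof of Corollary 2.** For $\epsilon\ge C\epsilon_1$, let $K\to\infty$ in Theorem 2(iii), and recall that its upper bounds hold for all $K$.

For the first claim, let $c$ and $C$ be the constants of Theorem 2. If $\epsilon\le c\epsilon_0$, apply part (i). Otherwise put $\epsilon'=C\epsilon/c\ge C\epsilon_0$. When the constant in the corollary is small enough, $\epsilon'$ satisfies the hypotheses of part (ii). Then $Q^*(\epsilon)\ge Q^*(\epsilon')$, which tends to infinity with $K$. ∎
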